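# Adaptive Metropolis Runs in Polynomial Time on Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time of the Adaptive Metropolis algorithm, which shapes each random-walk proposal with the empirical covariance of its own past. Its purpose is to remove the cost of ill-conditioning, but existing guarantees are asymptotic or assume uniform control of the kernels that it might visit. We show that, for every log-concave target in $d$ dimensions, it estimates bounded expectations to accuracy $\epsilon$ in $\widetilde O(\mathrm{poly}(d,\log M)/\epsilon^2)$ steps from an $M$-warm start. The dependence on the condition number is therefore polylogarithmic. The covariance is updated at every step and is never projected, floored or reset. We require only that a small fraction of the proposals have a random length. For smooth targets, we also cover the classical Gaussian proposal. The key observation is that the unprojected update is a shear, so the adaptive chain exactly preserves the product of the target and Lebesgue measure. This bounds the total entropy that the chain can dissipate, and a telescoping determinant identity converts that bound into an error estimate.

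## 1 Introduction

A sampler for a Bayesian posterior or a high-dimensional polytope often faces a target whose width varies by orders of magnitude across unknown directions. A random walk with round proposals must take steps that fit the narrowest direction, and then needs time polynomial in the condition number to cross the widest. The standard remedy is the *Adaptive Metropolis* (AM) algorithm of Haario, Saksman and Tamminen [12], which uses the empirical covariance of all previous states as the shape of the next proposal.

The usual justification of this rule is circular. The chain mixes quickly once its covariance estimate is good, and the estimate is good once the chain has mixed. Moreover, the states do not form a Markov chain, and adaptation does not preserve the target. To our knowledge, it has remained open whether AM escapes this circle in polynomial time, even on Gaussian targets.

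We seek a guarantee for a single run. If $X_1,X_2,\dots$ are the states, $\pi$ is the target and $\varphi$ takes values in $[0,1]$, we want
$$
\mathrm{err}_N(\varphi):=\mathbb E\left|\frac1N\sum_{n=1}^N\varphi(X_n)-\int\varphi\,d\pi\right|\le\frac{\mathrm{poly}(d,\log\kappa,\log N)}{\sqrt N},
$$
where $\kappa$ is the condition number or aspect ratio of $\pi$.

**Error notion.** This quantity includes bias, variance and the time spent learning the covariance, since no burn-in is discarded. Taking indicators for $\varphi$, it also bounds the total variation distance between $\pi$ and the state at a uniformly random time.

**Proof Idea.** The memory of AM is a running sum: the matrix $G_n$ of first and second moments of the past. A Metropolis step preserves $\pi$ for each fixed $G$, and adding the new state to $G$ is a translation for each fixed $x$. Hence the pair $(X_n,G_n)$ has the exact invariant measure $\pi(dx)\,dG$. Projecting $G_n$ onto a compact set would destroy this property. Since $G_n$ has only $O(d^2)$ coordinates, the entropy dissipated over the entire run is $\widetilde O(d^2)$. At most times, the law of $X_n$ given $G_n$ is therefore locally proportional to $\pi$.

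This is not enough, because a chain with tiny steps dissipates little entropy wherever it is. However, the squared distances of the states from the running mean, measured in the current proposal metric, are controlled by a telescoping sum of increments of $\log\det G_n$. So the same conditional law is also concentrated in a ball of moderate radius. For log-concave $\pi$, a law with both properties must be close to $\pi$.

### 1.1 Our Contributions

**Polynomial time on every log-concave target.** Theorem 1 shows that $\mathrm{err}_N=O(\Delta^4/\sqrt N)$, where $\Delta=d\log M+d^2\log N$ and $M$ is the warmness of the start. Standard cold starts have $\log M=O(d\log(d\kappa))$. The target may be nonsmooth and may have hard constraints. The proposals may be the usual Gaussian ones 95% of the time, provided that the rest have a log-Cauchy scale. Corollary 1 shows that the covariance itself is learned in polynomial time.

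**The classical Gaussian proposal.** Theorem 2 removes the random scale for smooth targets. With the customary scale $2.38/\sqrt d$ and a polynomial weight on the initial guess, it gives polynomial time on every Gaussian target. The same holds for every target that some unknown linear map makes well conditioned.

**Additional results.** Appendix A extends Theorem 1 to the variant that also tunes its scale toward a target acceptance rate.

**Table 1.** Comparison with related guarantees.

| Work | Algorithm | Targets | Guarantee |
|---|---|---|---|
| [12], [19] | AM with a covariance floor | Bounded support, or light regular tails | Asymptotic |
| [8] | General adaptive chains | Kernels with common drift conditions | Rates in terms of those conditions |
| [1] | Non-adaptive Metropolis | Smooth, strongly log-concave | Polynomial in $d$ and $\kappa$ |
| Theorem 1 | AM, occasional random scale | All log-concave | Polynomial in $d$ and $\log\kappa$ |
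| Theorem 2 | AM, Gaussian proposals | Well conditioned after a linear map | Polynomial in $d$ and $\log\kappa$ |

### 1.2 Related Work

The original analysis of AM [12] assumes bounded support and adds a fixed multiple of the identity to the covariance. Saksman and Vihola [19] allow unbounded support. Vihola [21] studies whether the floor can be dropped, and obtains results in special cases and in the presence of a fixed proposal component. General theories of adaptive chains [2, 18] rely on stabilization or containment, and the quantitative bounds of Brown and Rosenthal [8] assume conditions that hold across the kernel family. These results show that adaptation does not spoil convergence. They do not show that it overcomes bad initial conditioning.

For non-adaptive random-walk Metropolis, Andrieu, Lee, Power and Wang [1] prove a spectral gap of order $1/(\kappa d)$. Our Lemma 7 is a local version of their conductance argument. Hird and Livingstone [13] study what a given linear preconditioner can achieve. Samplers with polylogarithmic dependence on the aspect ratio are known from the rounding literature [15]. They proceed in stages through a sequence of modified targets, and their exponents are much better than ours. Our contribution is a guarantee for AM, which runs one continuously adapting chain on the target itself.

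Product invariant measures for a position and an additive memory appear in self-repelling diffusions [6]. Deducing local equilibrium from bounded entropy dissipation goes back to Guo, Papanicolaou and Varadhan [11], and is used for Langevin sampling in [4]. The determinant identity is familiar from stochastic regression [10]. Our smoothing argument follows the classical integral representation of Sobolev on star-shaped domains.

## 2 Adaptive Metropolis on Log-Concave Targets

### 2.1 The Model and the Algorithm

Let $\pi$ be an upper semicontinuous log-concave probability density on $\mathbb R^d$, which we can evaluate up to a constant factor. Write $\mathbb B$ for the closed unit ball. We are given a point $x_0$, a matrix $\Sigma_0\succ0$, a weight $n_0\in\{1,2,\dots\}$ and a *scale distribution* on $(0,\infty)$.

Draw $X_0$ uniformly from $U_0=x_0+\Sigma_0^{1/2}\mathbb B$ and set $m_0=X_0$. For $n=0,1,\dots$ do:

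1. **Proposal.** Draw $\sigma_n$ from the scale distribution and $Z_n\sim\mathcal N(0,I)$. Set $Y=X_n+\sigma_n\Sigma_n^{1/2}Z_n$.
2. **Metropolis step.** Set $X_{n+1}=Y$ with probability $\min\{1,\pi(Y)/\pi(X_n)\}$, and $X_{n+1}=X_n$ otherwise.
3. **Adaptation.** With $\gamma=1/(n_0+n+1)$ and $v=X_{n+1}-m_n$, set
$$m_{n+1}=m_n+\gamma v,\qquad \Sigma_{n+1}=(1-\gamma)\Sigma_n+\gamma(1-\gamma)vv^\top .$$

Our **main assumption** is that the start is $M$-warm for some finite $M$, that is, $\pi\ge1/(M\operatorname{vol}U_0)$ on $U_0$. The algorithm does not use $M$. There are two standard examples.

- If $\pi$ is uniform on a convex body between $x_0+r\mathbb B$ and $x_0+\kappa r\mathbb B$, then $\Sigma_0=r^2I$ gives $M\le\kappa^d$.
- If $(L/\kappa)I\preceq-\nabla^2\log\pi\preceq LI$ and $x_0$ is the mode, then $\Sigma_0=I/L$ gives $M\le(Cd\kappa)^{d/2}$.

Here and below, $C$ and $c$ are positive absolute constants that may change from line to line. Fix a horizon $N\ge\max\{3,n_0\}$ and a measurable $\varphi:\mathbb R^d\to[0,1]$, and let
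$$\Delta=d\log M+d^2\log N .$$

### 2.2 Polynomial-Time Guarantees

**Theorem 1.** *Suppose that the law of $\log(\sqrt d\,\sigma_n)$ is at least $\beta>0$ times the standard Cauchy law. Then, for every log-concave $\pi$,*
$$\mathrm{err}_N(\varphi)\le\frac{C\Delta^4}{\sqrt{\beta N}} .$$

For constant $\beta$, both examples above need $\widetilde O(d^{16}/\epsilon^2)$ steps, where $\widetilde O$ hides powers of $\log(d\kappa/\epsilon)$.

**Corollary 1.** *In Theorem 1, let $n_0=1$ and let $\Sigma_\pi$ be the covariance of $\pi$. Then*
$$\mathbb E\min\left\{1,\ \big\|\Sigma_\pi^{-1/2}\Sigma_N\Sigma_\pi^{-1/2}-I\big\|\right\}\le\frac{C\Delta^7}{\sqrt{\beta N}} .$$

The short proposals address an obstacle that exists even without adaptation. On a cube, with the exact covariance and scale $2.38/\sqrt d$, each coordinate of a stationary proposal leaves its interval with probability $\Theta(d^{-1/2})$. The acceptance rate is then $e^{-\Theta(\sqrt d)}$. For smooth targets, one scale suffices.

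**Theorem 2.** *Let $\sigma_n\equiv\sigma\le3$. Suppose that $f=-\log\pi$ is finite and convex, and that some $H\succeq0$ satisfies $f(x+v)+f(x-v)-2f(x)\le v^\top Hv$ for all $x,v$. Let*
$$\Lambda=\max\left\{\operatorname{tr}(H\Sigma_0),\ \int(x-x_0)^\top H(x-x_0)\,d\pi\right\}.$$
*Then*
$$\mathrm{err}_N(\varphi)\le\frac{C\,e^{6\sigma^2\Lambda}\,\Delta^4}{\sigma\sqrt{n_0}} .$$

For example, suppose that $H/\kappa_*\preceq\nabla^2f\preceq H$ for an unknown and arbitrarily ill-conditioned $H$. If $x_0$ is the mode and $\Sigma_0\preceq H^{-1}$, then $\Lambda\le\kappa_*d$, because $\int\langle\nabla f,x-x_0\rangle\,d\pi=d$. Take $n_0=N$. The scale $\sigma=(\kappa_*d)^{-1/2}$ gives error $C\Delta^4\sqrt{\kappa_*d/N}$. The scale $2.38/\sqrt d$ gives error $e^{C\kappa_*}\Delta^4\sqrt{d/N}$, and every Gaussian target has $\kappa_*=1$.

### 2.3 An Exact Invariant Measure

The algorithm and the statements are affinely invariant, so we assume that $\pi$ has mean zero and identity covariance. Set $D=C_1\Delta$ for a sufficiently large absolute constant $C_1$. We may assume $N\ge D^4$, since all the bounds are trivial otherwise. We use three standard facts.

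- **(F1)** [16] We have $\sup\pi\le2^{8d}d^{d/2}$, and $\pi(\langle v,x\rangle>t)\le e^{1-t}$ for unit vectors $v$.
- **(F2)** [7] If a log-concave probability measure gives mass at least $2/3$ to $z+R\mathbb B$, then it gives mass at most $2^{-s/2}$ to the complement of $z+sR\mathbb B$, for every $s\ge1$.
- **(F3)** [9, 14] Let $\mu$ be a finite log-concave measure on a ball of radius $\ell$. Every measurable partition $F_1,F_2,F_3$ of the ball satisfies
$$\mu(F_3)\ge\ell^{-1}\operatorname{dist}(F_1,F_2)\min\{\mu(F_1),\mu(F_2)\}.$$
By Cheeger's inequality, $\inf_b\int(h-b)^2d\mu\le C\ell^2\int|\nabla h|^2d\mu$ for $h\in C^1$.

Define the compact convex set
$$\Omega=\{x:\ |x|\le D,\ \pi(x)\ge e^{-D}\sup\pi\}.$$
By (F1) and a $\tfrac12$-net of the sphere, $\pi(|x|>D)\le5^de^{1-D/2}$. If $x^*$ is a mode, then $\sqrt{\pi(x)\pi(x^*)}\le\pi((x+x^*)/2)$, and integrating gives $\pi(\pi<e^{-D}\sup\pi)\le2^de^{-D/2}$. Hence
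$$\pi(\Omega^c)\le e^{-D/3}. \tag{1}$$
We also have
$$x_0+\tfrac12\Sigma_0^{1/2}\mathbb B\subseteq\Omega,\qquad \log(1/\det\Sigma_0)\le C\Delta/d. \tag{2}$$
Indeed, if a point $p$ of the smaller ellipsoid were outside $\Omega$, then so would be half of $p+\frac12\Sigma_0^{1/2}\mathbb B\subseteq U_0$. This would give $\pi(\Omega^c)\ge2^{-d-1}/M$, contradicting (1). The determinant bound follows from $\operatorname{vol}U_0\ge1/(M\sup\pi)$ and (F1).

**The memory as a running sum.** Write $\tilde x=(1,x)\in\mathbb R^{d+1}$. Every positive definite matrix $G$ of size $d+1$ can be written uniquely as
$$G=w\begin{pmatrix}1&m^\top\\ m&\Sigma+mm^\top\end{pmatrix}.$$
This defines $w(G)$, $m(G)$ and $\Sigma(G)$. With $|v|_G=|\Sigma(G)^{-1/2}v|$, we have
$$\tilde x^\top G^{-1}\tilde x=\frac{1+|x-m(G)|_G^2}{w(G)},\qquad v^\top\Sigma(G)v=\min_{b\in\mathbb R}\frac{(b,v)^\top G\,(b,v)}{w(G)}. \tag{3}$$
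Let $G_n^\circ$ correspond to the triple $(n_0+n,m_n,\Sigma_n)$. Step 3 says exactly that $G^\circ_{n+1}=G^\circ_n+\tilde X_{n+1}\tilde X_{n+1}^\top$.

Let $P_G$ be the $\pi$-reversible kernel of Steps 1 and 2 with covariance $\Sigma(G)$. Its Dirichlet form is
$$\mathcal E_G(h)=\tfrac12\iint(h(x)-h(y))^2\,\pi(dx)P_G(x,dy).$$

**A negligible perturbation.** For the analysis only, we give the memory a density. Let $\Xi$ be a symmetric matrix whose upper-triangular entries are independent and uniform on $[-N^{-4},N^{-4}]$. Run the chain with the kernels $P_{G_n}$, where
$$G_0=(G_0^\circ)^{1/2}(I+\Xi)(G_0^\circ)^{1/2},\qquad G_{n+1}=G_n+\tilde X_{n+1}\tilde X_{n+1}^\top .$$
Along any path,
$$(1-N^{-3})G_n^\circ\preceq G_n\preceq(1+N^{-3})G_n^\circ. \tag{4}$$
By (3), $\Sigma(G_n)$ and $\Sigma_n$ agree up to a factor $1\pm3N^{-3}$. Given the path so far, the two proposal laws are thus within $C\sqrt d\,N^{-3}$ in total variation. So the two chains can be coupled to agree until time $N$ with probability at least $1-1/N$.

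It therefore suffices to analyze the perturbed chain, which we denote by $X_n$ from now on. The quantities $m_n,\Sigma_n,G_n^\circ$ are computed from its path.

**The augmented chain.** Let $\bar\varphi=\varphi-\int\varphi\,d\pi$ and $S_n=\sum_{i=1}^n\bar\varphi(X_i)$. Let $A_n=A_0+S_n$, where $A_0$ is independent and uniform on $[0,1]$. We regard $T_n=(G_n,A_n)$ as a point of $\mathbb R^k$, with $k=\binom{d+2}{2}+1$. Let $\mathcal Q=[-N^3,N^3]^k$. All joint densities are taken with respect to $\pi(dx)\,dT$.

**Lemma 1 (Bounded density).** *The pairs $(X_n,T_n)$ and $(X_{n+1},T_n)$ have densities bounded by a number $\rho_{\max}$ with $\rho_{\max}\operatorname{vol}\mathcal Q\le e^{C\Delta}$, where $C$ does not depend on $C_1$. The event $\mathcal A=\{X_0,\dots,X_N\in\Omega\}$ has probability at least $1-1/N$. On $\mathcal A$, we have $T_n\in\mathcal Q$ for all $n\le N$.*

*Proof.* Given $X_0$, the map $\Xi\mapsto G_0$ has Jacobian $(\det G_0^\circ)^{(d+2)/2}$, and $\det G^\circ_0=n_0^{d+1}\det\Sigma_0$. So the density of $(X_0,T_0)$ is at most
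$$\rho_{\max}=M\,N^{4k}(\det\Sigma_0)^{-(d+2)/2}.$$
The bound on $\rho_{\max}\operatorname{vol}\mathcal Q$ follows from (2).

If $(X_n,T_n)$ has density $\rho$, then by reversibility $(X_{n+1},T_n)$ has density $P_G\,\rho(\cdot,T)$. The pair $(X_{n+1},T_{n+1})$ is its image under the shear
$$(x,G,A)\mapsto(x,\ G+\tilde x\tilde x^\top,\ A+\bar\varphi(x)),$$
which is a bijection preserving $\pi(dx)\,dT$. Neither operation increases the supremum of the density.

If $X_0,\dots,X_n\in\Omega$ and $n\le N$, then (2) and (4) give $\operatorname{tr}G_n\le16NdD^2\le N^3$. Also $|A_n|\le N+1$, so $T_n\in\mathcal Q$. Considering the first exit from $\Omega$ gives
$$\Pr[\mathcal A^c]\le(M+N\rho_{\max}\operatorname{vol}\mathcal Q)\,\pi(\Omega^c)\le1/N .\qquad\square$$

Fix a Borel set $\mathcal G$ of positive definite matrices, to be chosen in Section 2.5. Let $\tau$ be the first $n\ge0$ such that $T_n\notin\mathcal Q$ or $G_n\notin\mathcal G$. Up to time $N$, this stopping time does not depend on $\varphi$. Let $\rho_n$ be the sub-probability density of $(X_n,T_n)$ on the event $\{\tau>n\}$, and set $\zeta=1/(N^2\operatorname{vol}\mathcal Q)$.

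**Lemma 2 (Entropy budget).**
$$\sum_{n<N}\int\mathcal E_G\left(\sqrt{\rho_n(\cdot,T)+\zeta}\right)dT\le D .$$

*Proof.* Let $\Psi(y)=(y+\zeta)\log(1+y/\zeta)$, which is convex and nonnegative with $\Psi(0)=0$. Let $\mathcal H_n=\iint\Psi(\rho_n)\,d\pi\,dT$. By Lemma 1,
$$\mathcal H_0\le1+\log(1+\rho_{\max}/\zeta)\le D.$$
We obtain $\rho_{n+1}$ from $\rho_n$ by applying $P_G$, shearing, and deleting the stopped mass. The shear preserves the integral of $\Psi$, and deletion does not increase it. It remains to bound the decrease caused by $P=P_G$, for which we use an argument of Miclo [17].

If $v>0$ is a random variable with $\mathbb Ev=1$, then
$$\mathbb E[v\log v]\ge2(1-\mathbb E\sqrt v)\ge\operatorname{Var}\sqrt v.$$
Apply this, after normalizing, to $v=\rho_n(\cdot,T)+\zeta$ under each $P(x,\cdot)$. We get
$$\int\big[\Psi(\rho_n)-\Psi(P\rho_n)\big]d\pi=\int\big[P(v\log v)-Pv\log Pv\big]d\pi\ge\langle\sqrt v,(I-P^2)\sqrt v\rangle_\pi .$$
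The operator $P$ is positive semidefinite (cf. [5]). Indeed,
$$\min\{\pi(x),\pi(y)\}=\int_0^\infty\mathbf 1_{\pi(x)>s}\mathbf 1_{\pi(y)>s}\,ds,$$
Gaussian kernels are positive definite, and rejection contributes a nonnegative multiplier. Hence $I-P^2\succeq I-P$, and the decrease is at least $\mathcal E_G(\sqrt v)$. Integrate over $T$, sum over $n$, and use $\mathcal H_N\ge0$. $\square$

**Lemma 3 (Determinant budget).** *For $n_0\le N'\le N$, every path satisfies*
$$\sum_{1\le n<\tau\wedge N'}\left(1+|X_n-m(G_n)|^2_{G_n}\right)\le4N'D .$$

*Proof.* Since $\det G_{n-1}/\det G_n=1-\tilde X_n^\top G_n^{-1}\tilde X_n$, we have
$$\tilde X_n^\top G_n^{-1}\tilde X_n\le\log\det G_n-\log\det G_{n-1}.$$
Before time $\tau$, Hadamard's inequality gives $\log\det G_n\le3(d+1)\log N$. Also $\log\det G_0\ge\log\det\Sigma_0-1$. By (2), the right-hand sides telescope to at most $D$. Now use (3) and $w(G_n)\le2(n_0+n)\le4N'$. $\square$

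### 2.4 From the Two Budgets to Ergodic Averages

For $K\ge1$, call $G$ **$K$-good** if there is a point $z$ with $|z-m(G)|_G\le3\sqrt d$ such that
$$\inf_{b\in\mathbb R}\int_{|x-z|_G\le\ell}|u-b|\,d\pi\le K\ell\sqrt{\mathcal E_G(\sqrt u)}+e^{-D} \tag{5}$$
for all $\ell\ge1$ and all measurable $u:\mathbb R^d\to[0,e^D]$ with $\int u\,d\pi\le2$.

This is a local condition. It can hold with polynomial $K$ even when $\Sigma(G)$ is exponentially too small, so that $P_G$ mixes exponentially slowly. The next lemma passes from local to global information.

**Lemma 4 (Local to global).** *Write $B_s=\{x:|x-z|_G\le s\}$. Suppose that $0\le u\le e^D$, $\int u\,d\pi=1$ and $\int_{B_R}u\,d\pi\ge0.99$. Let $\ell=6DR$. If $\int_{B_\ell}|u-b|\,d\pi\le\delta$ for some $b$, then*
$$\int|u-1|\,d\pi\le200\,\delta+2e^{-D}.$$

*Proof.* We may assume $\delta\le0.01$. Then $b\,\pi(B_R)\ge0.98$ and $b\,\pi(B_\ell)\le1.01$, so $\pi(B_R)\ge0.9\,\pi(B_\ell)>0$.

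Suppose that $\pi(B_R)<2/3$. By continuity, some $\ell'>\ell$ has $\pi(B_R)=\frac23\pi(B_{\ell'})$. Applying (F2) to $\pi$ conditioned on $B_{\ell'}$ gives $\pi(B_\ell)\ge0.99\,\pi(B_{\ell'})$. Then $\pi(B_R)<0.7\,\pi(B_\ell)$, a contradiction.

So $\pi(B_R)\ge2/3$. It follows that $0\le b\le2$, and (F2) gives $\pi(B_\ell^c)\le e^{-2D}$. Thus $\int|u-b|\,d\pi\le\delta+e^{-D}$, and $|b-1|$ obeys the same bound. $\square$

**Proposition 1.** *If every matrix in $\mathcal G$ is $K$-good, then for every integer $N'\in[n_0,N]$,*
$$\mathbb E|S_{\tau\wedge N'}|\le CKD^2\sqrt{N'} .$$

*Proof.* Let $\bar\rho_n(T)=\int\rho_n(x,T)\,\pi(dx)$ and $\theta_n=\iint|\rho_n-\bar\rho_n|\,d\pi\,dT$. We have $\theta_0\le2$. For $n\ge1$, we split the values $T=(G,A)\in\mathcal Q$ with $G\in\mathcal G$ into two cases.

**Case 1: $\bar\rho_n(T)<N\zeta$.** These values contribute at most $2N\zeta\operatorname{vol}\mathcal Q=2/N$ to $\theta_n$.

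**Case 2: $\bar\rho_n(T)\ge N\zeta$.** Let $u=\rho_n(\cdot,T)/\bar\rho_n(T)$ and $u'=u+\zeta/\bar\rho_n(T)$. Then $\int u'd\pi\le2$, and Lemma 1 gives $u'\le N\rho_{\max}\operatorname{vol}\mathcal Q+1\le e^D$. Define
$$e_n(T)=\mathcal E_G(\sqrt{u'}),\qquad R_n(T)=3\sqrt d+10\left(\int|x-m(G)|_G^2\,u\,d\pi\right)^{1/2}.$$
By Markov's inequality, $u\pi$ gives mass at least $0.99$ to the $|\cdot|_G$-ball of radius $R_n(T)$ about $z$. Apply (5) to $u'$, noting that its left side is the same for $u$ and $u'$. Lemma 4 then gives
$$\int|u-1|\,d\pi\le CKD\,R_n(T)\sqrt{e_n(T)}+Ce^{-D}.$$

**Summing over time.** With integrals restricted to Case 2, Lemmas 2 and 3 give
$$\sum_{1\le n<N'}\int\bar\rho_ne_n\,dT\le D,\qquad\sum_{1\le n<N'}\int\bar\rho_nR_n^2\,dT\le CN'D .$$
Since $e^{-D}\le1/N$, the Cauchy–Schwarz inequality yields
$$\sum_{n<N'}\theta_n\le CKD^2\sqrt{N'}. \tag{6}$$

**Bounding the error.** Let $\chi(a)=\sqrt{N'+a^2}$, so that $|\chi'|\le1$ and $\chi''\le1/\sqrt{N'}$. The sum $A_n$ is a coordinate of $T_n$, and $\int P_G\bar\varphi\,d\pi=0$. Therefore
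$$\mathbb E\big[\mathbf 1_{\tau>n}\,\chi'(A_n)\bar\varphi(X_{n+1})\big]=\iint\chi'(A)\,(P_G\bar\varphi)\,(\rho_n-\bar\rho_n)\,d\pi\,dT\le\theta_n .$$
By Taylor's theorem, $\mathbb E\chi(A_{\tau\wedge n})$ increases by at most $\theta_n+1/(2\sqrt{N'})$ in step $n$. Sum over $n<N'$, and use (6), $\chi(A_0)\le\sqrt{N'}+1$ and $|S_n|\le\chi(A_n)+1$. $\square$

### 2.5 Instantiations: Random and Fixed Scales

It remains to find a set of good matrices that the chain is unlikely to leave.

#### 2.5.1 Arbitrary Log-Concave Targets

Let $r=1/(32\sqrt d)$. Let $\mathcal G$ consist of the matrices $G$ for which $\Omega$ contains a $|\cdot|_G$-ball of radius $r$ whose center $z$ satisfies $|z-m(G)|_G\le3\sqrt d$. This set is closed in the positive definite cone.

The chain stays in $\mathcal G$ because its proposal shape is built from points of the convex set $\Omega$.

**Lemma 5.** *On $\mathcal A$, we have $G_n\in\mathcal G$ for all $n\le N$.*

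*Proof.* Use coordinates in which $\Sigma(G_n)=I$. By (3) and (4), we have $\frac12I\preceq\Sigma_n\preceq2I$ and $|m_n-m(G_n)|\le2$. With $\omega_0=n_0/(n_0+n)$ and $\omega_i=1/(n_0+n)$ for $i\ge1$,
$$\Sigma_n=\omega_0\Sigma_0+\sum_{i=0}^n\omega_i(X_i-m_n)(X_i-m_n)^\top,\qquad m_n\in\Omega .$$

Fix a unit vector $v$, and let $\lambda$ be the width of $\Omega'=\Omega\cap(m_n+\sqrt d\,\mathbb B)$ in direction $v$. Moving a point $p\in\Omega$ toward $m_n$ until it lies in $\Omega'$ shows that
$$\langle v,p-m_n\rangle^2\le\lambda^2\left(1+|p-m_n|^2/d\right). \tag{7}$$
The points $p_\pm=x_0\pm\frac12\Sigma_0v/\sqrt{v^\top\Sigma_0v}$ lie in $\Omega$ by (2). Since $\omega_0\|\Sigma_0\|\le2$ and $\omega_0|X_0-m_n|^2\le2$, they satisfy $|p_\pm-m_n|^2\le12.5/\omega_0$.

Sum (7) over the points $X_i$ with weights $\omega_i$, and over $p_\pm$ with weight $2\omega_0$ each. The left side is at least $v^\top\Sigma_nv\ge\frac12$. The right side is at most $\lambda^2(5+2+50)$. So $\Omega'$ has width at least $1/11$ in every direction.

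By Steinhagen's theorem [20], a convex body of minimal width $\lambda$ contains a ball of radius $\lambda/(2\sqrt{d+1})$. Hence $\Omega'$ contains a ball of radius $r$, and its center is within $\sqrt d+2\le3\sqrt d$ of $m(G_n)$. $\square$

**Lemma 6.** *Under the assumption of Theorem 1, every $G\in\mathcal G$ is $K$-good with $K=CD^2/\sqrt\beta$.*

*Proof.* Use coordinates in which $\Sigma(G)=I$ and $z=0$. Then $\pi\ge e^{-D}\sup\pi$ on $r\mathbb B$, so log-concavity gives
$$\pi((1-t)x+ty)\ge e^{-tD}\pi(x)\qquad\text{for }|y|\le r,\ 0\le t<1. \tag{8}$$
Let $h=\sqrt u$ and $\mathcal E=\mathcal E_G(h)/\beta$. We compare $h$ with its averages over small balls shifted toward the origin.

**Step 1: The proposal controls every scale.** For $\vartheta$ uniform on the unit sphere, let
$$J(s)=\mathbb E\int\min\{\pi(y),\pi(y+s\vartheta)\}\,(h(y+s\vartheta)-h(y))^2\,dy .$$
With probability at least $c$, we have $|Z_n|/\sqrt d\in[1/e,e]$. So the law of $\log|\sigma_nZ_n|$ is at least $c\beta$ times the Cauchy law, and
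$$\int_0^\infty\frac{J(s)}{1+\log^2s}\,\frac{ds}s\le C\mathcal E. \tag{9}$$

Let $\xi$ have density $\psi(y)\propto(1-|y|^2/r^2)_+^{d+2}$. Comparing with its values on $\frac r2\mathbb B$ gives $\psi\le5^d/\operatorname{vol}(r\mathbb B)$, and hence $\mathbb E\log^2(|\xi|/r)\le C$. Define
$$v_t(x)=\mathbb E\big(h((1-t)x+t\xi)-h((1-t)x)\big)^2,\qquad V(t)=\int v_t\,d\pi .$$
For $t\le1/D$, apply (8) with $y=0$ and $y=\xi$, and then change variables to $(1-t)x$. This gives
$$V(t)\le e^{tD}(1-t)^{-d}\,\mathbb EJ(t|\xi|)\le C\,\mathbb EJ(t|\xi|).$$
Apply (9) for each fixed $\xi$. Since $r\ge1/D$, we obtain
$$\int_a^{1/D}V(t)\,\frac{dt}t\le C\log^2(1/a)\,\mathcal E\qquad\text{for }0<a<1/D. \tag{10}$$
In particular, there are $t_0\in[e^{-3D},e^{1-3D}]$ and $t_1\in[1/(eD),1/D]$ with
$$V(t_0)\le CD^2\mathcal E,\qquad V(t_1)\le CD\mathcal E.$$

**Step 2: Derivatives of the averages.** Let $h_t(x)=\mathbb E\,h((1-t)x+t\xi)$, and let
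$$g=-\nabla\log\psi(\xi)=\frac{2(d+2)\,\xi}{r^2-|\xi|^2}.$$
Integration by parts gives $\mathbb Eg=0$ and $\mathbb E\langle g,\xi\rangle=d$. Since $|\xi|^2/r^2$ has the $\mathrm{Beta}(d/2,d+3)$ law, $\mathbb E(1-|\xi|^2/r^2)^{-2}\le9/4$. So $\mathbb E|g|^2\le Cd^2/r^2$ and $\mathbb E\langle g,\xi\rangle^2\le Cd^2$. By rotational symmetry, $\mathbb E\,gg^\top\preceq Cd^2I$.

Differentiating $h_t(x)=\int h(y)\,t^{-d}\psi(x+(y-x)/t)\,dy$ gives
$$\nabla h_t(x)=\frac{1-t}t\,\mathbb E\big[h((1-t)x+t\xi)\,g\big],$$
$$\partial_th_t(x)=\frac1t\,\mathbb E\big[h((1-t)x+t\xi)\,(\langle g,\xi-x\rangle-d)\big].$$
Both multipliers have mean zero, so we may subtract $h((1-t)x)$ inside the expectations. By Cauchy–Schwarz,
$$t^2|\nabla h_t(x)|^2\le Cd^2v_t(x),\qquad t^2|\partial_th_t(x)|^2\le Cd^2(1+|x|^2)\,v_t(x). \tag{11}$$

**Step 3: Chaining.** Let $\Theta=\ell^2d^2D^3\mathcal E$. By (F3) and (11), some constant $b$ satisfies
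$$\int_{2\ell\mathbb B}(h_{t_1}-b)^2d\pi\le C\ell^2d^2\,V(t_1)/t_1^2\le C\Theta .$$
By Cauchy–Schwarz in the measure $dt/t$, followed by (11) and (10),
$$\int_{2\ell\mathbb B}(h_{t_1}-h_{t_0})^2d\pi\le\log(t_1/t_0)\cdot C\ell^2d^2\int_{t_0}^{t_1}V(t)\,\frac{dt}t\le C\Theta .$$
By Jensen's inequality,
$$\int\big(h_{t_0}(x)-h((1-t_0)x)\big)^2\pi(dx)\le V(t_0)\le C\Theta.$$
Combine the three bounds and substitute $y=(1-t_0)x$. With $\pi'(y)=\pi(y/(1-t_0))$, we get
$$\int_{\ell\mathbb B}(h(y)-b)^2\,\pi'(y)\,dy\le C\Theta. \tag{12}$$

**Step 4: Returning to $\pi$.** Let $F=\{\pi'<\pi/2\}$. By (8), the function $e^{t_0D}\pi-\pi'$ is nonnegative. It is at least $\pi/2$ on $F$, and its integral is $e^{t_0D}-(1-t_0)^d\le3t_0D$. So $\pi(F)\le6t_0D\le e^{-2D}$.

On $F'=\ell\mathbb B\setminus F$, inequality (12) gives $\int_{F'}(h-b)^2d\pi\le C\Theta$. This remains true when $b$ is replaced by the $\pi$-average of $h$ on $F'$, or by $0$ if $\pi(F')=0$. For this choice, $b^2\le e^D$ and $b^2\pi(F')\le2$. Therefore
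$$\int_{\ell\mathbb B}|u-b^2|\,d\pi\le\left(\int_{F'}(h-b)^2d\pi\int_{F'}(h+b)^2d\pi\right)^{1/2}+e^D\pi(F)\le C\sqrt\Theta+e^{-D}.$$
Since $d^2\le D$, this proves (5). $\square$

*Proof of Theorem 1.* By Lemmas 1 and 5, $\Pr[\tau\le N]\le1/N$. Lemma 6 and Proposition 1 give
$$\mathbb E|S_N|\le\mathbb E|S_{\tau\wedge N}|+1\le CD^4\sqrt{N/\beta}.$$
Divide by $N$. Removing the perturbation adds at most $1/N$. $\square$

*Proof of Corollary 1.* With probability at least $1-2/N$, the unperturbed chain stays in $\Omega$. We have
$$\Sigma_N=\frac1{N+1}\Big(\Sigma_0+\sum_{i=0}^NX_iX_i^\top\Big)-m_Nm_N^\top .$$
Here $\|\Sigma_0\|\le4D^2$ by (2), and $|m_N|^2\le D|m_N|$ on that event. Apply Theorem 1, after rescaling, to the $O(d^2)$ functions $x_i\mathbf 1_\Omega$ and $x_ix_j\mathbf 1_\Omega$, which are bounded by $D$ and $D^2$ respectively. By (F1) and (1), the truncation changes their means by at most $Ce^{-D/6}$. The total error is at most $Cd^2D^2\Delta^4/\sqrt{\beta N}$. $\square$

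#### 2.5.2 Gaussian Proposals on Smooth Targets

We now assume the hypotheses of Theorem 2, and take $\mathcal G=\{G:\operatorname{tr}(H\Sigma(G))\le6\Lambda\}$.

**Lemma 7.** *Every $G\in\mathcal G$ is $K$-good with $K=Ce^{6\sigma^2\Lambda}/\sigma$.*

*Proof.* Use coordinates in which $\Sigma(G)=I$ and $z=m(G)=0$, and write $P=P_G$. For any increment $W$, one of $f(x\pm W)$ is at most $f(x)+W^\top HW/2$. By symmetry and Jensen's inequality, the acceptance probability at every point is at least $a=\frac12e^{-3\sigma^2\Lambda}$.

Suppose that $|x-y|\le a\sigma$ and $\pi(x)\ge\pi(y)$. The two proposal laws are within $a/2$ in total variation. Any proposed point is at least as likely to be accepted from $y$ as from $x$. So $P(x,\cdot)$ and $P(y,\cdot)$ share mass at least $a/2$.

For a measurable set $F$ and $B=\ell\mathbb B$, define
$$F_1=\{x\in B\cap F:P(x,F^c)<a/4\},\qquad F_2=\{x\in B\setminus F:P(x,F)<a/4\},$$
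and let $F_3$ be the rest of $B$. Then $\operatorname{dist}(F_1,F_2)\ge a\sigma$. Write $\mu_F=\min\{\pi(B\cap F),\pi(B\setminus F)\}$. By (F3), $\pi(F_3)\ge(a\sigma/\ell)(\mu_F-\pi(F_3))$. Reversibility now gives
$$\int_FP(x,F^c)\,\pi(dx)\ge\frac a8\,\pi(F_3)\ge\frac{ca^2\sigma}\ell\,\mu_F .$$
Apply this to $F=\{u>s\}$ and integrate over $s$. If $b$ is a $\pi$-median of $u$ on $B$, then
$$\int_B|u-b|\,d\pi\le\frac{C\ell}{a^2\sigma}\iint|u(x)-u(y)|\,\pi(dx)P(x,dy)\le\frac{C\ell}{a^2\sigma}\sqrt{\mathcal E_G(\sqrt u)} .$$
The last step is Cauchy–Schwarz with $\int u\,d\pi\le2$. $\square$

*Proof of Theorem 2.* We use Proposition 1 to show that the chain rarely leaves $\mathcal G$. In isotropic coordinates, $\|H\|\le\operatorname{tr}H\le\Lambda$. So the function
$$\varphi_0(x)=\mathbf 1_\Omega(x)\,\frac{(x-x_0)^\top H(x-x_0)}{4D^2\Lambda}$$
takes values in $[0,1]$ and has mean at most $1/(4D^2)$. Let $S^0_n$ be its centered sum.

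The weighted scatter of the states about $m_n$ is at most their scatter about $x_0$. Also $(X_0-x_0)^\top H(X_0-x_0)\le\operatorname{tr}(H\Sigma_0)\le\Lambda$. Hence, on $\mathcal A$,
$$(n_0+n)\operatorname{tr}(H\Sigma_n)\le\Lambda\,(2n_0+n+4D^2S_n^0).$$
On $\mathcal A\cap\{\tau\le N\}$ we have $G_\tau\notin\mathcal G$, so $\operatorname{tr}(H\Sigma_\tau)>3\Lambda$ by (3) and (4). It follows that $S^0_\tau\ge(n_0+\tau)/(4D^2)$.

Split this event according to the integer $j\ge0$ with $2^jn_0\le n_0+\tau<2^{j+1}n_0$. For each $j$, apply Markov's inequality and Proposition 1 to $\varphi_0$, with $N'=\min\{N,2^{j+1}n_0\}$. This gives
$$\Pr[\tau\le N]\le\frac1N+\sum_{j\ge0}\frac{CKD^4}{\sqrt{2^jn_0}}\le\frac{CKD^4}{\sqrt{n_0}} .$$
Finally, Proposition 1 applied to $\varphi$ gives
$$\mathrm{err}_N(\varphi)\le\frac{CKD^2}{\sqrt N}+\Pr[\tau\le N]+\frac1N.$$
Substitute the value of $K$ from Lemma 7. $\square$

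## 3 Conclusion

Three questions remain open. First, our exponent of $d$ is surely far from the truth, and we do not know whether AM can compete with staged rounding algorithms. Second, Theorem 1 uses occasional short proposals to leave corners. We do not know whether Gaussian proposals with acceptance-rate tuning alone suffice for every log-concave target. Finally, covariance updates that forget the past contract volume in the memory, and so enlarge the entropy budget. A sharper version of Lemma 2 might show how much forgetting is compatible with polynomial time.

## A Acceptance-Rate Tuning: An Unprojected Scale Update

Many implementations also tune the proposal scale [3, 22]. We show that the guarantee of Theorem 1 survives this second form of adaptation.

**Setting.** Fix a target rate $\alpha\in(0,1)$, an initial value $s_0$ and deterministic gains $\eta_n\ge0$. At step $n$, choose between two moves.

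- With probability $\beta$, draw $\log(\sqrt d\,\sigma_n)$ from the standard Cauchy law and keep $s_{n+1}=s_n$.
- Otherwise, use $\sigma_n=e^{s_n}$ and set $s_{n+1}=s_n+\eta_n(\mathbf 1\{\text{the proposal is accepted}\}-\alpha)$.

**Theorem 3.** *The bound of Theorem 1 holds for this algorithm with*
$$\Delta=d\log M+d^2\log N+\sqrt d\sum_{n<N}\eta_n .$$
*In particular, the gains $\eta_n=1/(n+1)$ change only the constant.*

*Proof.* Perturb the initial log-scale by a uniform variable on $[-N^{-4},N^{-4}]$, and append to $T_n$ the difference between $s_n$ and the unperturbed initial value. Along a common path, the perturbed and original log-scales differ by at most $N^{-4}$, so the coupling argument still applies. The new coordinate stays in $[-N^3,N^3]$.

Fix $G$ and write $\eta=\eta_n$. Let $Q_s$ be the accepted part of the Metropolis kernel at scale $e^s$, and let $a_s=Q_s1$. By reversibility, a tuned step acts on densities through the operator
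$$(\mathcal L\rho)(x,s)=\big(Q_{s^-}\rho(\cdot,s^-)\big)(x)+(1-a_{s^+}(x))\,\rho(x,s^+),$$
where $s^-=s-\eta(1-\alpha)$ and $s^+=s+\eta\alpha$. This operator is positive and preserves integrals. Centered Gaussians whose scales differ by a factor $e^\eta$ are within $\eta\sqrt d$ in total variation. Hence
$$\mathcal L1=1+a_{s^-}-a_{s^+}\le\lambda:=1+\eta\sqrt d .$$
So $\rho_{\max}$ grows by a total factor of at most $\exp(\sqrt d\sum_{n<N}\eta_n)$, and Lemma 1 holds up to time $N$.

For Lemma 2, convexity and $\Psi(0)=0$ give $\Psi(\mathcal L\rho/\lambda)\le\mathcal L\Psi(\rho)/\lambda$. For $y\ge0$, the quantity $\log(1+\lambda y)$ is at most both $\log\lambda+\log(1+y)$ and $\lambda\log(1+y)$. This implies $\Psi(\lambda y)\le\lambda\Psi(y)+\lambda y\log\lambda$. Thus $\mathcal L$ increases the integral of $\Psi$ by at most $\log\lambda\le\eta\sqrt d$.

The full step is a mixture of $\mathcal L$ and the Cauchy-scale kernel. By convexity of $\Psi$, Lemma 2 holds with $\mathcal E_G$ replaced by $\beta$ times the Dirichlet form of the Cauchy-scale kernel. This is the only part of $\mathcal E_G$ that Lemma 6 uses. Given $T_n$, the transition from $X_n$ to $X_{n+1}$ still preserves $\pi$. The proofs of Proposition 1 and Theorem 1 therefore apply unchanged. $\square$
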